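# Outlier Resistance of Regression Analyses Calibrated to an External Survey: A Two-Big-Jump Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression involving a costly covariate can be made more precise by calibrating the weights of a small survey to the coefficients that a larger survey reports for a surrogate model. To first order the resulting estimator is linear in the outcomes, and one extreme outcome is enough to ruin a linear estimator. We ask how many it takes to ruin the calibration estimator itself, and we answer the question for the external-sample estimator of Lu and Wang (2026) in linear regression. With $q$ external coefficients and covariates in general position, it withstands $q$ arbitrary outliers, the most that any calibration method can. When outcomes have tail index $\alpha$, we determine its error probability up to constant factors, allowing stratification, small clusters and informative weights. The probability is the square of the usual one-outlier probability, multiplied by a further small factor for each of the $m$ continuous covariates in the surrogate model. For $1<\alpha<2$, calibration therefore raises the tail index of the limiting error from $\alpha$ to $2\alpha+m$. These effects need no tuning and no correct outcome model, and they occur even when the surrogate carries no information about the costly covariate.

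## 1 Introduction

Health and economic surveys often measure an important covariate only in a small "internal" sample, while a much larger "external" survey records the outcome and cheaper covariates. The external survey may release nothing more than the coefficients of a surrogate regression, in which the costly covariate is omitted or replaced by a prediction.

Weight calibration (Deville and Särndal, 1992) can use such information without trusting the outcome model. Calibration on regression influence functions was developed for two-phase studies (Breslow et al., 2009; Lumley et al., 2011; Wang, 2025). Lu and Wang (2026) extended it to two independent surveys and showed that the external coefficients are all that is needed. Their estimator is equivalent, to first order, to the internal estimator plus a linear correction. The gain for the costly covariate then depends on how well it is predicted. Without a prediction, their simulations give a relative variance of 1.01 for that coefficient.

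Outcomes such as medical expenditure and income have long tails, so the effect of a few extreme units matters as much as the asymptotic variance. The survey literature treats this by modifying the estimator, using bounded residual functions, restricted weights or winsorization (Chambers, 1986; Duchesne, 1999; Beaumont et al., 2013). The weights of Lu and Wang have an unusual feature, however: their calibration variables are residuals multiplied by covariates, so the weights themselves react to extreme outcomes. How many extreme outcomes does the unmodified estimator withstand, and how likely is a sample that defeats it?

The closest earlier observation we know is that of Koenker et al. (1994). Their second-order variance expansions show that estimating the weight matrix in the generalized method of moments can help when kurtosis is high. Such expansions need high moments and give neither a breakdown point nor a tail probability. Otsu (2011) obtained large deviation bounds for related estimators under exponential moment conditions. Kontoyiannis and Meyn (2008) obtained exponential bounds under heavy tails by discarding samples in which a dominating control variate is far from its known mean. For ordinary averages with polynomial tails, a large error is caused by a single big jump (Nagaev, 1979). Rare events that require several jumps have been studied for random walks (Rhee et al., 2019).

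Here we show that the calibration estimator requires two big jumps, at nearly equal covariate values. We give an exact criterion for breakdown and show that the resulting breakdown point cannot be improved. We then prove matching upper and lower bounds on the error probability, with finite or infinite variance. Finally, in a Gaussian design, calibration has the effect of deleting the largest residuals, which can improve the rate of convergence. To our knowledge these results are new.

Section 2 describes the estimator and assumptions. Section 3 treats outliers in a fixed sample, Section 4 heavy-tailed outcomes, and Section 5 the sampling variance. Section 6 gives a closed-form example and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Model and Notation

We use the setting of Lu and Wang (2026) with the identity link. The internal sample $s_1=\{1,\dots,n\}$ records outcomes $y_i$, sampling weights $w_i>0$ and covariates $x_i=(x_{1,i}^\top,x_{2,i})^\top\in\mathbb R^p$. The first entry of $x_{1,i}$ is 1, and the scalar $x_{2,i}$ is costly.

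The external survey reports a coefficient vector $b\in\mathbb R^q$ from a regression of $y$ on $x^*$. The vector $x_i^*$ is observed in $s_1$ and contains $x_{1,i}$. It may also contain a fixed prediction of $x_{2,i}$ or other ancillary variables.

**Algorithm 1** (External-sample calibration; Lu and Wang, 2026, Algorithm 2).

a. Compute the residuals $r_i=y_i-b^\top x_i^*$ and the scores $u_i^*=r_ix_i^*$.

b. Find factors $F_i=1+\eta^\top u_i^*$ satisfying
$$\sum_{i\in s_1}w_iF_iu_i^*=0. \tag{1}$$

c. With $H_F=\sum_iw_iF_ix_ix_i^\top$, return $\widehat\beta=H_F^{-1}\sum_iw_iF_iy_ix_i$.

The factors always exist and uniquely minimize $\sum_iw_i(F_i-1)^2$ subject to (1). If $H_F$ is singular, we count the error as infinite. We write $\widehat\beta_2$ for the last coordinate of $\widehat\beta$, and $v_i=w_iF_ir_i$ for the *calibrated residuals*.

Let $\widehat\beta_{s_1}$ and $\widehat\beta^*_{s_1}$ be the $w$-weighted least squares fits of $y$ on $x$ and on $x^*$. For a fixed matrix $\Theta$, the augmented estimator is
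$$\widetilde\beta(\Theta)=\widehat\beta_{s_1}+\Theta^\top(b-\widehat\beta^*_{s_1}). \tag{2}$$
Standard first-order theory identifies $\widehat\beta$ with (2) for a suitable $\Theta$. The choice $\Theta=0$ gives the internal estimator.

Only Section 4 uses the assumptions below. There the population is represented by a distribution $P$. The least squares coefficients of $y$ on $x$ and on $x^*$ under $P$ are $\beta_0$ and $\beta_0^*$, and neither regression need be correctly specified. Fix $K\ge1$ and $\alpha>1$ with $\alpha\ne2$. The size of the ordinary sampling error is
$$\rho_n=n^{-1/2}\ \text{ if }\alpha>2,\qquad \rho_n=n^{1/\alpha-1}\ \text{ if }\alpha<2 .$$

**(A.1)** The sample consists of independent primary sampling units (PSUs) with at most $K$ members each. The weights are scaled so that $K^{-1}\le w_i\le K$ and $E\{n^{-1}\sum_iw_if(y_i,x_i,x_i^*)\}=E_Pf$ for every integrable $f$.

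**(A.2)** Under $P$, we have $\|x\|,\|x^*\|\le K$ and $\mathrm{Var}(x_2\mid x^*)\ge1/K$, and the eigenvalues of $E_Pxx^\top$ and $E_Px^*x^{*\top}$ are at least $1/K$. The vector $x^*$ has a subvector $\xi\in\mathbb R^m$, $m\ge0$, with density at most $K$. Within each level of a categorical variable with at most $K$ levels, $x^*$ is a $K$-Lipschitz function of $\xi$.

**(A.3)** Let $O_{-i}$ denote the data and weights of all sampled units other than $i$. For every Borel set $\mathcal X$ and every $t\ge1$,
$$K^{-1}P(\mathcal X)\,t^{-\alpha}\le\Pr\{(x_i,x_i^*)\in\mathcal X,\ |y_i|>t\mid O_{-i}\}\le KP(\mathcal X)\,t^{-\alpha}.$$

**(A.4)** The reported vector $b$ is fixed and $\|b-\beta_0^*\|\le K\rho_n$.

In (A.1), PSUs may have different distributions, as under stratification, and weights may depend on outcomes. In (A.2), $m$ counts the continuous covariates of the surrogate model. Dummy variables, interactions and polynomial terms are allowed but do not add to $m$. Assumption (A.3) says that extreme outcomes can occur at any covariate value and do not come in groups. It permits heteroscedasticity and bounded PSU effects. Under (A.4) we condition on an external result at least as accurate, in order, as the internal fit.

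## 3 External-Sample Weight Calibration with Outliers in $s_1$

This section is deterministic, so it applies to every sampling design. Let $B\subset s_1$ be a set of units whose outcomes may take any values, and let $A=s_1\setminus B$. Define
$$S_A=\sum_{i\in A}w_iu_i^*,\qquad \Sigma_A=\sum_{i\in A}w_iu_i^*u_i^{*\top},\qquad H=\sum_{i\in s_1}w_ix_ix_i^\top .$$
Suppose that $\Sigma_A$ and $H$ are nonsingular, and put
$$D_B^2=\sum_{i\in B}w_i+S_A^\top\Sigma_A^{-1}S_A,\qquad h=\max_i x_i^\top H^{-1}x_i .$$
None of these quantities involves the outcomes in $B$.

**Lemma 3.1 (Bounds That Do Not Depend on the Outliers).** *For all values of $(y_i)_{i\in B}$,*

1. $\sum_{i\in s_1}w_i(F_i-1)^2\le D_B^2$;
2. $\|\sum_{i\in B}v_ix_i^*\|\le2D_B\|\Sigma_A\|^{1/2}$;
3. $(1-D_B\sqrt h)H\preceq H_F\preceq(1+D_B\sqrt h)H$.

With unit weights, $D_B^2$ is $|B|$ plus the score statistic for testing $b$ on the other units, and $h$ is the largest leverage. The condition $D_B^2h<1$ used below is therefore mild in large samples.

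**Theorem 3.2 (Exact Breakdown of the Calibration Estimator).** *Fix $b$, the weights, the covariates and the outcomes outside $B$. Suppose that $D_B^2h<1$.*

*(a) The estimator $\widehat\beta$ is bounded as $(y_i)_{i\in B}$ ranges over $\mathbb R^B$ if and only if*
$$\text{there is }\gamma\in\mathbb R^q\text{ with }x_{2,i}=\gamma^\top x_i^*\text{ for all }i\in B. \tag{3}$$

*(b) If the vectors $x_i^*$, $i\in B$, are linearly independent, then $\widehat\beta$ converges as $\min_{i\in B}|y_i|\to\infty$. The limit depends on neither the signs nor the relative sizes of the outliers.*

*(c) If the vectors $x_i^*$, $i\in B$, span $\mathbb R^q$ and (3) fails, then every estimator that returns $\widehat\beta_{s_1}$ whenever $\widehat\beta^*_{s_1}=b$ is unbounded.*

*Remark.* A perfect surrogate gives $\widehat\beta=b$ whatever the internal outcomes are. Condition (3) says that, for boundedness, the surrogate regressors need to predict $x_2$ perfectly only on the outliers. For covariates in general position this is automatic for $q$ units and false for $q+1$. The number of outcomes needed for breakdown, in the sense of Donoho and Huber (1983), is then $q+1$. In contrast, (2) is affine in the outcomes, so in general one outlier makes it unbounded.

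Part (c) shows that $q+1$ is optimal. It covers calibration with any distance function, and also (2) with any data-dependent $\Theta$.

## 4 External-Sample Weight Calibration with Heavy-Tailed Outcomes

Theorem 3.2 does not tell us the probability of a large error, because a few outliers with nearly dependent covariates may be more likely than $q+1$ outliers. The next result settles this comparison. Put
$$\lambda_n(\varepsilon)=n(n\varepsilon)^{-\alpha},$$
which is the order of the probability that some $|y_i|$ exceeds $n\varepsilon$. Let $\varepsilon_n=\rho_n$ if $\alpha<2$, and $\varepsilon_n=\rho_n(\log n)^4$ if $\alpha>2$.

**Theorem 4.1 (Two-Big-Jump Principle).** *Assume (A.1)–(A.4). There are positive constants $c,C,n_0$, depending only on $K,\alpha,p,q$, such that for $n\ge n_0$ and $\varepsilon_n\le\varepsilon\le1$,*
$$c\,\lambda_n(\varepsilon)^2\Big(\frac{\rho_n}{\varepsilon}\Big)^m\le\Pr(|\widehat\beta_2-\beta_{0,2}|>\varepsilon)\le\Pr(\|\widehat\beta-\beta_0\|>\varepsilon)\le C\,\lambda_n(\varepsilon)^2\Big(\frac{\rho_n}{\varepsilon}\Big)^m. \tag{4}$$
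*For every fixed $\Theta$, with $c$ and $n_0$ also depending on $\Theta$,*
$$\Pr\{|\widetilde\beta_2(\Theta)-\beta_{0,2}|>\varepsilon\}\ge c\,\lambda_n(\varepsilon). \tag{5}$$

The factor $\lambda_n(\varepsilon)^2$ is the cost of two outcomes of order $n\varepsilon$. The factor $(\rho_n/\varepsilon)^m$ is the cost of their surrogate covariates lying within distance $\rho_n/\varepsilon$ of each other. Two such units can cancel in (1) while adding in the estimating equation for $\beta_2$.

*Remark.* For $\alpha>2$ and fixed $\varepsilon$, calibration changes the error probability from at least order $n^{1-\alpha}$ to order $n^{2-2\alpha-m/2}$. With $\alpha=3$ and four continuous covariates, these are $n^{-2}$ and $n^{-6}$. Thus $\widehat\beta$ and its first-order equivalent (2) have very different tails. The theorem does not require $x^*$ to predict $x_2$, and it covers the reduced model $x^*=x_1$.

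With infinite variance, the difference appears in the limiting distribution.

**Corollary 4.2 (Tail Index of the Limit).** *Let $1<\alpha<2$ and assume (A.1)–(A.3). Suppose that $b$ is independent of $s_1$ and $b-\beta_0^*=o_p(\rho_n)$. Then $(\widehat\beta_2-\beta_{0,2})/\rho_n$ is tight, and every subsequential limit $Z$ satisfies*
$$c\,t^{-(2\alpha+m)}\le\Pr(|Z|>t)\le C\,t^{-(2\alpha+m)},\qquad t\ge1 .$$
*In particular, $Z$ has finite variance and is not a stable random variable.*

The condition on $b$ holds for the weighted least squares fit from an independent survey of size $n_2$ that satisfies (A.1)–(A.3), provided $n_2/n\to\infty$. Calibration to the mean of the outcome alone, with $x^*=1$, already doubles the tail index. Each continuous covariate adds one more moment.

## 5 Sampling Variance with Many Calibrated Coefficients

Calibration also reduces typical errors. We show this in a model where the external regression says nothing about $\beta_2$.

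Let the units be independent and identically distributed, with $w_i=1$, $x^*=x_1=(1,\xi^\top)^\top$ and $y=b^\top x_1+r$. Let $\xi\sim N(0,I_m)$, $x_2\sim N(0,1)$ and $r$ be independent, with $r$ symmetric and almost surely nonzero. The coefficient of $x_2$ is then zero. Order the residuals as $|r_{(1)}|\ge|r_{(2)}|\ge\cdots$ and define
$$Q_k=\sum_{j>k}r_{(j)}^2,\qquad U=\sum_iv_ix_{2,i}.$$
Thus $Q_k$ is the sum of squares after deleting the $k$ largest residuals, and $U$ is the calibrated estimating function for $\beta_2$ at the true coefficients.

**Theorem 5.1 (Implicit Trimming).** *In this model, for $n>m+2$ and $0\le k\le m-2$,*
$$Q_{m+1}\le\mathrm{Var}\big(U\mid|r_1|,\dots,|r_n|\big)\le\Big(1+\frac{k}{m-k-1}\Big)Q_k. \tag{6}$$
*If $m=o(\sqrt n)$, then $n\widehat\beta_2=\{1+o_p(1)\}U$, whereas $n\widehat\beta_{s_1,2}/\sqrt{Q_0}\to N(0,1)$ in distribution. If in addition $m\ge3$ and $\Pr(|r|>t)\le Kt^{-\alpha}$ with $1<\alpha<2$, then*
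$$\widehat\beta_2=O_p\big(\rho_n\,m^{1/2-1/\alpha}\big).$$

*Remark.* The variance in (6) is at most twice what would remain after deleting about $m/2$ of the largest residuals. For Pareto tails with $\alpha<2$ and $m\to\infty$, calibration converges at a strictly faster rate than the internal estimator. The proof identifies this variance with the error of a randomized low-rank approximation of $\mathrm{diag}(|r_i|)$. The upper bound in (6) is then that of Halko et al. (2011), whose argument we reproduce.

## 6 Numerical Illustration

Take unit weights, $x^*=x_1=(1,\xi)^\top$ and $b=0$. Let the sample contain 25 copies of each of the eight points $(y,\xi,x_2)\in\{-1,1\}^3$, and the two outliers $(t,d,1)$ and $(-t,-d,-1)$. Solving (1) gives $\eta=(0,-td/(100+t^2d^2))^\top$, so both outliers receive the factor $\phi=100/(100+t^2d^2)$. The estimates are
$$\widehat\beta_{s_1,2}=\frac{t}{101+d^2},\qquad \widehat\beta_2=\frac{\phi t}{100}\cdot\frac{100+\phi d^2}{100+\phi(1+d^2)} .$$
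Without the outliers, both are zero.

**Table 1.** Estimates of $\beta_2$, evaluated from the formulas above.

| $d$ | Estimator | $t=10$ | $t=100$ | $t=1000$ |
|---|---|---|---|---|
| 1 | Internal | 0.098 | 0.980 | 9.804 |
| 1 | Calibration | 0.050 | 0.010 | 0.001 |
| 0.1 | Internal | 0.099 | 0.990 | 9.900 |
| 0.1 | Calibration | 0.098 | 0.498 | 0.099 |
| 0 | Both | 0.099 | 0.990 | 9.901 |

For every $d\ne0$, the effect of the outliers vanishes as they grow. They keep most of their weight only while $td$ is at most of order $\sqrt n$, which is the scale that appears in (4) for $\alpha>2$.

## 7 Discussion

Calibration to external regression coefficients has a benefit that first-order theory does not show. It resists as many outliers as any calibration method can, and it makes large errors much rarer than they are for its linear approximation. This gives a reason to compute the calibrated weights and not substitute (2) with a fixed matrix. It also gives a reason to keep covariates continuous in the surrogate model, since categorizing one lowers $m$.

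The protection concerns outliers in the internal sample. Errors in $b$ are not removed, and an unconditional version of the upper bound in (4) must add the probability that (A.4) fails. The results also do not transfer to pooled-sample calibration, whose target moves with the internal outcomes. With a perfect surrogate, that estimator is pooled least squares, which one outlier makes unbounded.

There are further limits to the analysis. We treat the identity link and the quadratic distance. Theorem 4.1 omits $\alpha=2$, gives no explicit constants, and excludes covariates or extreme shocks shared by a whole PSU. Its tails remain polynomial, so estimators designed for heavy tails can have better guarantees (Catoni, 2012; Devroye et al., 2016). Confidence intervals under infinite variance remain to be studied, because Corollary 4.2 shows that the limit is not normal.

# Supplementary Materials

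## S1 Proofs for a Fixed Sample

### S1.1 Proof of Lemma 3.1

Consider the factors equal to $0$ on $B$ and to $1-S_A^\top\Sigma_A^{-1}u_i^*$ on $A$. They satisfy (1), and their weighted squared distance from 1 is $D_B^2$. Since $F$ minimizes this distance, part 1 follows. Restricting the sum in part 1 to $A$ gives
$$\eta^\top\Sigma_A\eta\le D_B^2. \tag{S1}$$

Equation (1) can be written as
$$\sum_{i\in B}v_ix_i^*=-S_A-\Sigma_A\eta. \tag{S2}$$
By the definition of $D_B$ and (S1), each term on the right has norm at most $D_B\|\Sigma_A\|^{1/2}$. This proves part 2.

For any vector $e$ we have $(e^\top x_i)^2\le h\,e^\top He$. Hence, by the Cauchy–Schwarz inequality,
$$|e^\top(H_F-H)e|\le\Big\{\sum_iw_i(F_i-1)^2\Big\}^{1/2}\sqrt h\;e^\top He. \tag{S3}$$
Part 3 now follows from part 1. ∎

### S1.2 Proof of Theorem 3.2

**Part (a).** By Lemma 3.1, the factors $F_i$ and the matrices $H_F$ and $H_F^{-1}$ are bounded. Write
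$$H_F\widehat\beta=\sum_{i\in A}w_iF_iy_ix_i+\sum_{i\in B}w_iF_i(b^\top x_i^*)x_i+\sum_{i\in B}v_ix_i. \tag{S4}$$
The first two sums are bounded. So are the $x_1$ coordinates of the third, because $x^*$ contains $x_1$. Thus $\widehat\beta$ is bounded exactly when $\sum_Bv_ix_{2,i}$ is. Under (3), this sum equals $\gamma^\top\sum_Bv_ix_i^*$, which is bounded.

If (3) fails, there is $\omega\in\mathbb R^B$ with
$$\sum_B\omega_ix_i^*=0,\qquad\sum_B\omega_ix_{2,i}\ne0. \tag{S5}$$
Choose $\omega$ with smallest support $J$. Every linear relation among the $x_i^*$, $i\in J$, is a multiple of $\omega$. Otherwise some nonzero relation on $J$ would also annihilate $x_2$, and subtracting a multiple of it from $\omega$ would shrink the support.

Set $r_i=t\omega_i/w_i$ on $B$ and let $t\to\infty$. The vector $(v_i)_{i\in B}$ is supported on $J$, and $\sum_Jv_ix_i^*$ is bounded. Hence $v_i=\mu\omega_i+O(1)$ for some scalar $\mu=\mu(t)$, and so $F_i=\mu/t+O(1/t)$ on $J$. On the other hand,
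$$\sum_Jw_i(F_i-1)=t\,\eta^\top\sum_J\omega_ix_i^*=0 .$$
Therefore $\mu=t+O(1)$, and $\sum_Bv_ix_{2,i}$ is unbounded.

**Part (b).** Let $X$ have rows $x_i^{*\top}$, $i\in B$. When $r_i\ne0$, the definition of $F_i$ gives
$$\eta^\top x_i^*=\frac{v_i}{w_ir_i^2}-\frac1{r_i}. \tag{S6}$$
Combining this with (S2),
$$\Big\{\mathrm{diag}\Big(\frac1{w_ir_i^2}\Big)+X\Sigma_A^{-1}X^\top\Big\}(v_i)_{i\in B}=\Big(\frac1{r_i}\Big)_{i\in B}-X\Sigma_A^{-1}S_A .$$
Since $X$ has full row rank, $(v_i)_{i\in B}$ tends to $-(X\Sigma_A^{-1}X^\top)^{-1}X\Sigma_A^{-1}S_A$. Then $F_i\to0$ on $B$, and $\eta$ converges by (S2). The claim follows from (S4) and part 3 of Lemma 3.1.

**Part (c).** By the spanning assumption, there are values $r_i^0$ with $\sum_Bw_ir_i^0x_i^*=-S_A$. Take $\omega$ as in (S5) and set $r_i=r_i^0+t\omega_i/w_i$ on $B$. Then $\sum_{s_1}w_iu_i^*=0$, so $\widehat\beta^*_{s_1}=b$ for every $t$. But $\widehat\beta_{s_1}$ is a constant plus $tH^{-1}\sum_B\omega_ix_i$, which is unbounded. ∎

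## S2 Proofs for Heavy-Tailed Outcomes

### S2.1 Preliminary Bounds

Positive constants $c,C$ may change from line to line, and $n$ is sufficiently large. Put
$$a=(4Kn)^{1/\min(\alpha,2)},\qquad L=(2K^2)^{1/\alpha},\qquad u_i=(y_i-\beta_0^\top x_i)x_i .$$
Then $a$ is a constant multiple of $n\rho_n$, $a\ge\sqrt n$, and $nKa^{-\alpha}\le1/4$. The assumptions bound $\beta_0$, $\beta_0^*$ and $b$. Hence $\|u_i\|+\|u_i^*\|\le C(1+|y_i|)$, and there is a constant $t_0\ge1$ such that $|y_i|/2\le|r_i|\le2|y_i|$ whenever $|y_i|>t_0$.

By averaging, (A.3) holds conditionally on any subset of the other units. Under any such conditioning it gives, for $t\ge1$ and fixed $0\le\nu<\alpha$,
$$\Pr\{(x_i,x_i^*)\in\mathcal X,\ t<|y_i|\le Lt\}\ge\frac{P(\mathcal X)\,t^{-\alpha}}{2K}, \tag{S7}$$
$$E\{(|y_i|/a)^\nu;\,|y_i|>a\}\le C/n,\qquad E\{1+y_i^2;\,|y_i|\le a\}\le Ca^2/n. \tag{S8}$$

We use the inequality of Freedman (1975) in the following form. A sum of martingale differences bounded by $b_0$, whose conditional variances total at most $\sigma^2$, exceeds $z$ in absolute value with probability at most $2\exp[-z^2/\{2(\sigma^2+b_0z)\}]$. For vectors and matrices we apply it to each entry.

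For a set $J$ of at most two units, let
$$A_J=\{l\notin J:|y_l|\le a\},\qquad B_J=\{l\notin J:|y_l|>a\}.$$
Let $M_J$ be the smallest $M\ge1$ for which
$$|B_J|\le M,\qquad\|S_{A_J}\|\le Ma,\qquad\Big\|\sum_{A_J}w_lu_l\Big\|\le Ma,$$
$$\sum_{A_J}(1+y_l^2)\le Ma^2,\qquad\Sigma_{A_J}\succeq\frac{a^2}{M^2}I .$$
Set $M_J=\infty$ if there is none. This variable depends only on the units outside $J$.

**Lemma S.1.** *For $0<\tau\le n$, we have $\Pr(M_J>\tau)\le Ce^{-c\tau}$. For each fixed $\zeta>0$, the matrices $n^{-1}\sum_{l\notin J}w_lx_lx_l^\top$ and $n^{-1}\sum_{l\notin J}w_lx_l^*x_l^{*\top}$ are within $\zeta$ of $E_Pxx^\top$ and $E_Px^*x^{*\top}$, except with probability $Ce^{-cn}$, where these constants also depend on $\zeta$.*

*Proof.* The second statement follows from (A.1) and Freedman's inequality applied to PSU totals. For the first, we check each requirement in the definition of $M_J$.

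Conditioning on the units one at a time gives $Ee^{|B_J|}\le(1+C/n)^n\le C$. This handles $|B_J|$.

By (A.1) and (A.4), the full sums $\sum_lw_lu_l^*$ and $\sum_lw_lu_l$ have means $O(a)$ and $0$. Truncation changes these means by $O(a)$, by (S8), and omitting $J$ changes them by $O(1)$. The truncated PSU totals are independent and bounded by $Ca$, and their variances total at most $Ca^2$. Freedman's inequality handles both sums. The same argument applies to $\sum_{A_J}(1+y_l^2)$, with $a^2$ in place of $a$.

For the last requirement, let $t_0\le t\le a/L$ and $W_l=1\{t<|y_l|\le Lt\}x_l^*x_l^{*\top}$. Given the preceding units, (S7) and (A.2) show that the mean of $W_l$ is at least $ct^{-\alpha}I$. Its entries are bounded, with conditional second moments at most $Ct^{-\alpha}$. Therefore, except with probability $C\exp(-cnt^{-\alpha})$,
$$\sum_{l\notin J}W_l\succeq cnt^{-\alpha}I,\qquad\text{and so}\qquad\Sigma_{A_J}\succeq cnt^{2-\alpha}I .$$
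If $\alpha>2$, take $t=t_0$. This gives $\Sigma_{A_J}\succeq ca^2I$, except with probability $Ce^{-cn}$.

If $\alpha<2$ and $C\le\tau\le cn$, take $t=(n/\tau)^{1/\alpha}$. Since $\alpha>1$, this gives $\Sigma_{A_J}\succeq ca^2\tau^{1-2/\alpha}I\succeq a^2\tau^{-2}I$, except with probability $Ce^{-c\tau}$. The remaining values of $\tau$ are covered by changing the constants. ∎

### S2.2 Reduction to the Large Outcomes

Take $B=\{i:|y_i|>a\}$ and $M=M_\emptyset$, and suppose $M<\infty$. Let $\Psi=\sum_iw_iF_iu_i$, so that $\widehat\beta-\beta_0=H_F^{-1}\Psi$. We have $D_B^2\le KM+M^4$ and $\|\Sigma_A\|\le CMa^2$. Lemma 3.1 then gives
$$\Big\|\sum_Bv_ix_i^*\Big\|\le CM^3a,\qquad|v_i|\le CM^2|y_i|\quad(i\in B). \tag{S9}$$
Also,
$$\Psi-\sum_Bv_ix_i=\sum_Aw_iu_i+\sum_Aw_i(F_i-1)u_i+\sum_Bw_iF_i(b^\top x_i^*-\beta_0^\top x_i)x_i .$$
By the Cauchy–Schwarz inequality, the three terms have norms at most $Ma$, $CD_B\sqrt M\,a$ and $C(M+D_B\sqrt M)$. Thus
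$$\Big\|\Psi-\sum_Bv_ix_i\Big\|\le CM^3a. \tag{S10}$$
If $H\succeq nI/(2K)$ and $M\le n^{1/6}$, then $D_B\sqrt h\le Cn^{-1/6}$, and hence
$$cnI\preceq H_F\preceq CnI. \tag{S11}$$

### S2.3 Proof of the Upper Bound in (4)

Put $T=n\varepsilon$, $R=T/a$ and $\tau=\kappa R^{1/3}$, where $\kappa\le1$ is a small constant. Since $R\le\sqrt n$, we have $\tau\le n^{1/6}$. By Lemma S.1, the event
$$G=\{M\le\tau,\ H\succeq nI/(2K)\}$$
fails with probability at most $C\exp(-cR^{1/3})$. This is within the claimed bound. Indeed, for $\alpha<2$ that bound has order $R^{-2\alpha-m}$. For $\alpha>2$ it is at least a fixed negative power of $n$, while $R\ge c(\log n)^4$.

Suppose now that $G$ holds and $\|\widehat\beta-\beta_0\|>\varepsilon$.

**Step 1: there are two large outcomes.** For small $\kappa$, (S10) and (S11) give $\sum_B|v_i|\ge c_1T$, with $c_1$ not depending on $\kappa$. The intercept coordinate of (S9) gives $|\sum_Bv_i|\le C\kappa^3T\le c_1T/2$. So the positive and the negative $v_i$ each total at least $c_1T/4$ in absolute value. Since $|B|\le M$, there are distinct $i,j\in B$ with
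$$|v_i|,|v_j|\ge cT/M,\qquad\text{and therefore}\qquad|y_i|,|y_j|>cT/M^3. \tag{S12}$$
For $J=\{i,j\}\subset B$, we have $A_J=A$, $B_J=B\setminus J$ and $M_J\le M\le3M_J$. We may therefore replace $M$ by $M_J$ in (S9) and (S12), after changing the constants.

**Step 2: the covariates of unit $i$ lie in a small set.** This step is omitted when $m=0$. Start from the identity
$$v_i(\xi_i-\xi_j)=\sum_Bv_l\xi_l-\xi_j\sum_Bv_l-\sum_{l\in B_J}v_l(\xi_l-\xi_j).$$
Divide by $v_i$ and put $\delta=M_J^4/R$. By (S9) and (S12),
$$\xi_i=\xi_j+z-\sum_{l\in B_J}\theta_l(\xi_l-\xi_j),\qquad\|z\|\le C\delta,\qquad|\theta_l|\le C\delta|y_l|/a .$$
Round each $\theta_l$ to a multiple of $\delta$. Since $|y_l|>a$, at most $C|y_l|/a$ rounded values are possible. The total rounding error is at most $CM_J\delta$. Thus $\xi_i$ belongs to a union $\mathcal Z_{ij}$ of at most
$$N_J=\prod_{l\in B_J}\frac{C|y_l|}{a}$$
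balls of radius $CM_J^5/R$. The set $\mathcal Z_{ij}$ is determined by $O_{-i}$. By (A.2), its probability under $P$ is at most $CN_J(M_J^5/R)^m$.

**Step 3: sum over pairs.** Let $E_{ij}$ be the event that $M_J\le\tau$, $\xi_i\in\mathcal Z_{ij}$, and both $|y_i|$ and $|y_j|$ exceed $cT/M_J^3$. On this event the last threshold is at least $ca\ge1$. Apply (A.3) to unit $i$ given $O_{-i}$, and then to unit $j$ given the units outside $J$. This gives
$$\Pr(E_{ij})\le CT^{-2\alpha}R^{-m}\,E\big(N_JM_J^{6\alpha+5m};\,M_J\le n\big).$$
Fix $1<\nu<\alpha$. Conditioning on the units one at a time and using (S8),
$$EN_J^\nu\le(1+C/n)^n\le C .$$
By Lemma S.1, every fixed moment of $\min(M_J,n)$ is bounded. Hölder's inequality therefore bounds the expectation above by a constant. Summing over ordered pairs gives $Cn^2T^{-2\alpha}R^{-m}$, which is the upper bound in (4). ∎

### S2.4 Proof of the Lower Bound in (4)

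By Lemma S.1 and $\Pr(B_J\ne\emptyset)\le1/4$, there is a constant $\tau_0$ such that
$$G_J=\Big\{B_J=\emptyset,\ M_J\le\tau_0,\ \sum_{l\notin J}w_lx_lx_l^\top\succeq nI/(2K)\Big\}$$
has probability at least $1/2$. Now put $T=C_0n\varepsilon$. We will choose a large constant $C_0$ and a small constant $\theta$. In particular, $T\ge a$.

For $J=\{i,j\}$, let $E'_{ij}$ be the event that $G_J$ holds and
$$T<|y_i|\le LT,\qquad8LT<|y_j|\le8L^2T,$$
$$\|x_i^*-x_j^*\|\le\theta a/T,\qquad|x_{2,i}-x_{2,j}|\ge K^{-1/2}.$$

**The error on $E'_{ij}$.** The constants in this paragraph do not depend on $C_0$ or $\theta$. On this event, $B=J$ and $M\le\tau_0+2$. So (S1) gives $\|\eta\|\le C/a$, and (S9) gives $|v_i+v_j|\le Ca$. Subtracting the two equations (S6),
$$v_i\Big(\frac1{w_ir_i^2}+\frac1{w_jr_j^2}\Big)=\Big(\frac1{r_i}-\frac1{r_j}\Big)+\eta^\top(x_i^*-x_j^*)+\frac{v_i+v_j}{w_jr_j^2}.$$
We have $T/2\le|r_i|\le2LT$ and $|r_j|\ge2|r_i|$. The first term on the right is therefore at least $1/(4LT)$ in absolute value. The other two are at most $C\theta/T$ and $Ca/T^2$. The bracket on the left is at most $C/T^2$. For small $\theta$ and large $C_0$, it follows that $|v_i|\ge cT$.

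By (S9) and (S10), the $x_1$ coordinates of $\Psi$ are $O(a)$, and its last coordinate is $v_i(x_{2,i}-x_{2,j})+O(a)$. By (S11), $\|H_F^{-1}\|\le C/n$ and $(H_F^{-1})_{pp}\ge c/n$. Hence, for large $C_0$,
$$|\widehat\beta_2-\beta_{0,2}|\ge(cT-Ca)/n>\varepsilon .$$

**The probability of $E'_{ij}$.** Let $\delta=\theta a/T\le1$. By (A.2), the support of $x^*$ can be partitioned into at most $C\delta^{-m}$ cells of diameter at most $\delta$. By the Cauchy–Schwarz inequality, two independent draws from $P$ fall in the same cell with probability at least $c\delta^m$.

Given their common cell, the two values of $x_2$ are independent and bounded, with mean squared difference at least $2/K$. They therefore differ by at least $K^{-1/2}$ with probability at least $c$.

Apply (S7) to unit $i$ given $O_{-i}$, and then to unit $j$ given the units outside $J$. This yields
$$\Pr(E'_{ij})\ge cT^{-2\alpha}(a/T)^m .$$
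The events are disjoint, because $j$ and $i$ index the largest and second largest absolute outcomes. Summing over the $n(n-1)$ ordered pairs proves the lower bound. ∎

### S2.5 Proof of (5)

With $H^*=\sum_lw_lx_l^*x_l^{*\top}$,
$$\widetilde\beta(\Theta)-\beta_0=H^{-1}\sum_lw_lu_l-\Theta^\top H^{*-1}\sum_lw_lu_l^* .$$
Let $\psi(x,x^*)$ be the last coordinate of $(E_Pxx^\top)^{-1}x-\Theta^\top(E_Px^*x^{*\top})^{-1}x^*$. It is a linear function of $x^*$ plus a multiple of $x_2$ with coefficient at least $K^{-2}$. By (A.2), it is bounded and $E_P\psi^2\ge K^{-5}$. Hence $P(|\psi|\ge c_2)\ge c_2$ for some constant $c_2>0$.

Take $J=\{i\}$, and intersect $G_J$ with the event in the second statement of Lemma S.1. The intersection has probability at least $1/3$. On it, when $|y_i|>a$,
$$n\{\widetilde\beta_2(\Theta)-\beta_{0,2}\}=w_iy_i\{\psi(x_i,x_i^*)+O(\zeta+n^{-1})\}+O(a).$$
For small $\zeta$ and large $C_0$, the error exceeds $\varepsilon$ whenever $|y_i|>C_0n\varepsilon$ and $|\psi(x_i,x_i^*)|\ge c_2$. By (A.3), the combined event has probability at least $c(n\varepsilon)^{-\alpha}$. The $n$ events are disjoint, which proves (5). ∎

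### S2.6 Proof of Corollary 4.2

Assumption (A.4) holds with probability tending to one. Condition on $b$ and apply (4) with $\varepsilon=t\rho_n$, for which $\lambda_n(\varepsilon)=t^{-\alpha}$. The upper bound gives tightness. The portmanteau theorem, applied to $\{|z|>t\}$ and $\{|z|\ge2t\}$, gives the two tail bounds. Since $2\alpha+m>2$, the variance is finite. A stable law with finite variance is normal, which the lower bound excludes.

For the statement after the corollary, apply Lemma S.1 to the external sample, with $\beta_0^*$ in place of $b$. The outcomes above the truncation level are controlled by (S8) with $\nu=1$. The external least squares error is therefore $O_p(\rho_{n_2})=o_p(\rho_n)$. ∎

## S3 Proof of Theorem 5.1

### S3.1 The Variance Bounds

Let $\Lambda=\mathrm{diag}(|r_i|)$, and let $s$ be the vector of signs of the $r_i$. Let $\Xi$ have rows $\xi_i^\top$, and let $\Pi$ be the orthogonal projection onto the column space of $\Lambda(\mathbf 1,\Xi)$.

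The vector $F$ is the residual from projecting $\mathbf 1$ onto the columns of $\mathrm{diag}(s)\Lambda(\mathbf 1,\Xi)$. Hence
$$v=\Lambda(I-\Pi)s,\qquad\sum_i(F_i-1)^2=s^\top\Pi s .$$
The signs are independent, fair, and independent of $(\Lambda,\Xi)$. Given $v$, the variable $U$ is $N(0,\|v\|^2)$. Writing $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, we obtain
$$\mathrm{Var}(U\mid\Lambda)=E\{\|(I-\Pi)\Lambda\|_{\mathrm F}^2\mid\Lambda\}.$$
The squared norm equals $\sum_i(1-\Pi_{ii})r_i^2$. Since $0\le\Pi_{ii}\le1$ and $\mathrm{tr}\,\Pi\le m+1$, it is at least $Q_{m+1}$.

The upper bound is immediate for $k=0$. For $k\ge1$, sort the units by decreasing $|r_i|$. Split $\Lambda$ and $\Xi$ into blocks $\Lambda_1,\Xi_1$ for the first $k$ units and $\Lambda_2,\Xi_2$ for the rest. Let $\Xi_1^+=\Xi_1^\top(\Xi_1\Xi_1^\top)^{-1}$. The columns of $\Lambda\Xi(\Xi_1^+,0)$ lie in the range of $\Pi$, so
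$$\|(I-\Pi)\Lambda\|_{\mathrm F}^2\le\|\Lambda-\Lambda\Xi(\Xi_1^+,0)\|_{\mathrm F}^2=Q_k+\|\Lambda_2\Xi_2\Xi_1^+\|_{\mathrm F}^2 .$$
By the formula for the mean of an inverse Wishart matrix, the last term has conditional mean
$$Q_k\,E\,\mathrm{tr}\{(\Xi_1\Xi_1^\top)^{-1}\}=Q_k\,\frac{k}{m-k-1}.$$
This proves (6).

### S3.2 The Estimators

Let $m=o(\sqrt n)$. Then $E\|H/n-I\|_{\mathrm F}^2=O\{(m+1)^2/n\}\to0$, and $\max_i\|x_i\|^2=O_p(m+\log n)$. Thus $h=O_p\{(m+\log n)/n\}$. Since $E(s^\top\Pi s)\le m+1$, inequality (S3) gives $\|H_F/n-I\|=o_p(1)$.

By (1), only the last coordinate of $\sum_iv_ix_i$ is nonzero. Therefore
$$\widehat\beta_2=(H_F^{-1})_{pp}\,U=\{1+o_p(1)\}U/n .$$

Let $\Pi_0$ project onto the columns of $(\mathbf 1,\Xi)$. In vector notation,
$$\widehat\beta_{s_1,2}=\frac{x_2^\top(I-\Pi_0)r}{x_2^\top(I-\Pi_0)x_2}.$$
The denominator is $n\{1+o_p(1)\}$. Given $(r,\Xi)$, the numerator is centered normal with variance $Q_0-r^\top\Pi_0r$. Also $E(r^\top\Pi_0r\mid\Lambda)=Q_0(m+1)/n$. This gives the stated normal limit.

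Finally, under the tail bound, $r_{(j)}^2$ is stochastically at most $(K/\chi_j)^{2/\alpha}$, where $\chi_j$ is the $j$th smallest of $n$ independent uniform variables. For $j\ge2$,
$$E\chi_j^{-2/\alpha}=\frac{\Gamma(j-2/\alpha)\,\Gamma(n+1)}{\Gamma(j)\,\Gamma(n+1-2/\alpha)}\le C(n/j)^{2/\alpha}.$$
Taking $k=\lfloor(m-1)/2\rfloor\ge1$ in (6) gives
$$EU^2\le2EQ_k\le Cn^{2/\alpha}m^{1-2/\alpha},$$
and the stated rate follows. ∎
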